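# The nested heuristic for scenario filtering is almost always exact, up to nearly $T^{3/4}$ deletions, in factor markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario filtering deletes $K$ of $T$ observed return vectors so that the long-only Markowitz portfolio of the remaining data has the least possible variance. Puerto, Rodríguez-Madrena, Ricca and Scozzari formulated it as a Mixed Integer Quadratic Program. For large datasets they proposed a heuristic that deletes one scenario at a time.

We prove that this heuristic returns the exact optimum, with probability tending to one, when $K=o(T^{3/4}/\log^4T)$. The number $n$ of assets may be any polynomial in $T$. We assume independent, identically distributed scenarios from a Gaussian factor model with an additional market-wide shock. The shock may be fat-tailed, for example Student with more than two degrees of freedom. We also assume that the target return is separated from the expected returns of the individual assets.

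For normal returns and $4\le K\le T^{3/4}/\log^5T$, the largest failure probability over these markets is $\min\{n,\sqrt T\}K^2/T^2$, up to logarithmic factors.

## 1 Introduction and motivation

The Mean-Variance model of Markowitz [14] is sensitive to noise in the observed returns. The usual remedies, such as Random Matrix filtering [12] and Power Mapping [22], act on the correlation matrix. Puerto, Rodríguez-Madrena, Ricca and Scozzari [20] act on the observations instead. Their Problem (P) chooses a portfolio together with $K$ scenarios to discard.

This choice has $\binom TK$ possible outcomes. With $T=52$, $K=5$ and 442 assets, the exact model in [20] already reaches a two-hour time limit. Its authors therefore introduce a nested heuristic, which makes the best single deletion $K$ times. Its mean relative error stays below 0.6% on their four datasets, and does not grow as $n$ goes from 28 to 442. They give no guarantee for it.

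Problem (P) is a constrained form of Least Trimmed Squares regression [21]. That problem is hard in the worst case, and natural greedy rules fail on small examples [3, 19]. Exact algorithms have polynomial guarantees when the dimension is fixed [15, 16]. Exchange methods [8] stop at local optima. Analyses of iterative trimming bound the estimation error, but do not identify the optimal subset [4, 18]. The closest results concern stepwise variable selection, which is exact under conditions on the design and on the size of the relevant coefficients [1, 9, 23]. Here no gap separates the discarded scenarios from the others: all come from one distribution, and those near the cut are nearly tied. Moreover, the set of assets held changes as scenarios are removed.

In this paper we prove that the heuristic solves Problem (P) exactly, with high probability, in factor markets with a fat-tailed common shock and a nondegenerate target return (Theorem 1). The result includes both the no-short-selling constraint and the filtered return constraint. A market with normal returns shows that the bound on the failure probability is sharp up to logarithms (Theorem 2). To our knowledge, no polynomial-time method was known to solve Problem (P) on random data with $n$ and $K$ both growing.

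The exponent $3/4$ arises as follows. Near the cut, residuals are spaced at relative distance about $1/K$. If the portfolio holds $k$ assets, deleting one scenario moves the other residuals by a relative amount of about $\sqrt k/T$. We show that $k$ is at most about $\sqrt T$, even though the filter depends on the data. The two scales meet at $K=T^{3/4}$. The ban on short sales is known to have a statistical benefit [10]; here it has a computational one. For the number of holdings when the covariance matrix is known, see [11].

The proof uses leave-one-out residuals [6], the isolation principle [2, 17], sample compression [13], and the cone and block arguments of sparse recovery [5]. Its main new step compares two scenarios without tracking the active assets.

The paper is organized as follows. Section 2 defines the model and states the results. Section 3 proves exactness, and Section 4 proves the lower bound. Section 5 concludes.

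## 2 The scenario filtering model: Notation and definitions

Let $r_t\in\mathbb R^n$, $t=1,\dots,T$, be the observed returns, and let $X=\{x\ge0:\sum_jx_j=1\}$. For a set $S$ of deleted scenarios with complement $R$, put

$$\tilde\mu_S(x)=\frac1{|R|}\sum_{t\in R}r_t\cdot x,\qquad F(S)=\min\Big\{\sum_{t\in R}\big(r_t\cdot x-\tilde\mu_S(x)\big)^2:\ x\in X,\ \tilde\mu_S(x)\ge\mu_0\Big\}.$$

Problem (P) of [20] is

$$\min\{F(S):|S|=K\}.\tag{P}$$

We write $S+t$ for $S\cup\{t\}$ and $S-t$ for $S\setminus\{t\}$. The *nested heuristic* starts from $S=\emptyset$ and, $K$ times, adds a scenario $t\notin S$ that minimizes $F(S+t)$. It solves at most $KT$ convex quadratic programs. A set of size $K$ is *swap-stable* if no exchange of one deleted and one retained scenario lowers $F$.

Fix a constant $H\ge3$. We assume that

$$r_{jt}=\mu_j+\xi_t+b_j\cdot f_t+\sigma_j\omega_{jt}.$$

The shocks $\xi_t$, the factors $f_t$ and the idiosyncratic terms $\omega_{jt}$ are all independent. The last two are standard normal.

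**(A1)** There are $n\le T^H$ assets and at most $H$ factors. Also $|\mu_j|\le H$, $\|b_j\|\le H$ and $1/H\le\sigma_j\le H$.

**(A2)** The shocks have a fixed common law with mean zero, finite variance and a positive, locally Lipschitz density $\psi$. For some $\nu\ge0$,
$$|\psi'(u)|\le H(1+|u|)^{\nu-1}\psi(u)\ \text{ a.e.},\qquad \mathbb E\exp(|\xi_1|^\nu/H)<\infty .$$

**(A3)** $|\mu_0|\le H$, $\max_j\mu_j>\mu_0$, and $|\mu_j-\mu_0|\ge1/H$ for every asset $j$.

Assumption (A2) covers normal shocks ($\nu=2$), Laplace shocks ($\nu=1$) and Student shocks with more than two degrees of freedom ($\nu=0$). Under (A3) the return constraint may be binding or slack.

Throughout, $T$ is large and
$$L=\log T,\qquad d=\min\{n,\sqrt T\}.$$
The positive constants $c,C$ depend only on $H$ and $\psi$, and may change from line to line.

**Theorem 1.** *Assume (A1)–(A3). Outside an event of probability at most*
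$$C\,\frac{dK^2L^8}{T^2}+T\,\mathbb P\big(|\xi_1|>\sqrt T/L\big),$$
*the nested heuristic returns an optimal solution of (P), and every swap-stable set is optimal.*

The second term tends to zero if the shock has a finite moment of some order above two. The first tends to zero if $K=o(T^{3/4}/L^4)$.

**Theorem 2.** *Let $2\le n\le T^H$ and $4\le K\le T/(\sqrt d\,L^5)$. There is a market with normal returns, satisfying (A1)–(A3), in which the heuristic is strictly suboptimal with probability at least $c\,dK^2/(T^2L^3)$.*

**Notation for the proofs.** Write $r_t=\mu+\xi_t\mathbf 1+\Gamma g_t$, where $g_t=(f_t,\omega_{1t},\dots,\omega_{nt})$. Put
$$z_t=(g_t,1),\qquad \Theta=\{(\Gamma^\top x,\alpha):x\in X,\ \alpha\in\mathbb R\},\qquad e_t(\theta)=\xi_t+z_t\cdot\theta .$$
We have $\|\Gamma^\top x\|\ge\|x\|/H$ for all $x$, and $\|\Gamma^\top x\|\le2H$ on $X$. The matrix $Z_U$ has rows $z_t$, $t\in U$. The number of assets held by $x$ is $k(x)$.

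Now $F(S)$ is the minimum of $\sum_Re_t(\theta)^2$ over $\Theta$, subject to the return constraint. Choose a solution $\theta_S=(\Gamma^\top x_S,\alpha_S)$ and a multiplier $\lambda_S=|R|\gamma_S\ge0$ as measurable functions of the retained scenarios, with fixed default values in case of infeasibility. Let $\dot\mu_S$ be the linear part of $\tilde\mu_S$, viewed as a function of $\theta$. Besides complementary slackness, we have
$$G_S(h):=\sum_{t\in R}e_t(\theta_S)\,z_t\cdot h-\lambda_S\dot\mu_S(h)\ge0\qquad(h\in\Theta-\theta_S),\tag{1}$$
$$F(S)\le\sum_{t\in R}e_t(\theta)^2-2\lambda_S\big(\tilde\mu_S(x)-\mu_0\big)\qquad(\theta\in\Theta).\tag{2}$$
In particular $\sum_Re_t(\theta_S)=0$. Define the shifted leave-one-out residual, the *score* and the *cut* by
$$a_t(S)=e_t(\theta_{S+t})-\gamma_{S+t},\qquad A_t(S)=\max\{1,|a_t(S)|\},\qquad \tau(S)=\max_{t\notin S}A_t(S).$$

Fix an order on the sets of size $K$. For $|J|\le2$, let $Q(J)$ be the first minimizer of $F$ among those that contain $J$, and put $S^*=Q(\emptyset)$. The set $Q(J)$, its portfolio and its cut do not depend on the scenarios in $J$. If $J\subseteq S^*$, then $Q(J)=S^*$.

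## 3 Exactness of the nested heuristic

For $K=1$ the heuristic is exhaustive search, and for $dK^2L^8>T^2$ the bound is trivial. We therefore assume $K\ge2$ and $dK^2L^8\le T^2$. Then $K\le T/L^4$, and either $n\le\sqrt T$ or $K\le T^{3/4}$.

A *filter* is a set of at most $K+4$ scenarios. Put $B=\sqrt T/L$. A statement holds *typically* if the probability that it fails while $\max_t|\xi_t|\le2B$ is $O(T^{-10})$.

### 3.1 Preliminary estimates

**Lemma 3.** *Typically, the following hold for all filters $S$ and all sets $U$ of scenarios.*

*(i) For $\theta=(\Gamma^\top x,\alpha)\in\Theta$ and $h\in\Theta-\theta$,*
$$\|Z_Uh\|\le C\sqrt{(k(x)+|U|)L}\,\|h\|.$$
*If $k(x)\le T/L^2$, then also $\|Z_Rh\|\ge\frac12\sqrt T\|h\|$.*

*(ii) Every $u\times v$ submatrix of $(\omega_{jt})$ has norm at most $C\sqrt{(u+v)L}$. Also $\|f_t\|\le C\sqrt L$, and $\|Z_U(\Gamma^\top x,0)\|\le C\sqrt T$ for $x\in X$.*

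*(iii) Uniformly in $S$ and $x\in X$, we have $\tilde\mu_S(x)=\mu\cdot x+o(1)$ and $\alpha_S=o(1)$. Moreover $\sum_{t\le T}e_t(\theta_S)^2\le CT$, $F(S)\ge cT$, and $\max_{t\in R}|e_t(\theta_S)|$ exceeds any prescribed constant.*

*Proof.* (i) For $x,x'\in X$, the negative entries of $x'-x$ lie in the support of $x$. Hence
$$\|x'-x\|_1\le2\sqrt{k(x)}\,\|x'-x\|\le2H\sqrt{k(x)}\,\|\Gamma^\top(x'-x)\|.$$
The unit vectors $\Gamma^\top y$ with $\|y\|_1\le2H\sqrt k$ form a set of Gaussian width $w\le C\sqrt{kL}$. By Gordon's inequality [7], a standard normal matrix with $N$ rows maps this set to vectors of length between $\sqrt{N-1}-w-u$ and $\sqrt N+w+u$, with probability at least $1-2e^{-u^2/2}$. A union bound over $k$ and $U$ gives the upper estimate.

On the same set, $|\sum_tg_t\cdot v|\le C\sqrt{TkL}$, which controls the cross term with the intercept. Thus $\sum_{t\le T}(z_t\cdot h)^2\ge(1-o(1))T\|h\|^2$ when $k\le T/L^2$. Subtracting $\|Z_Sh\|^2=o(T)\|h\|^2$ gives the lower estimate.

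(ii) This follows from the usual Gaussian norm bounds and a union bound.

(iii) Bernstein's inequality, applied to the shocks truncated at $2B$, gives $\sum_t\xi_t^2\le CT$ and $\sum_t\xi_t=o(T)$. Fix a constant $M\ge2$. For every $j$, the sums of $(\Gamma g_t)_j$ over all $t$, and over $\{t:\xi_t>M\}$, are $O(\sqrt{TL})$. Removing a filter changes these sums, and $\sum_t\xi_t$, by $o(T)$. This proves the first three claims, and feasibility follows from (A3).

At least $cT$ retained scenarios have $\xi_t>M$, and their average residual is at least $M-1$. This proves the last two claims. ∎

The next lemma bounds the probability of a narrow window by the probability of the tail beyond it.

**Lemma 4.** *Let $a=\xi_1+W$, where $W$ is an independent normal variable with bounded mean and variance. For $\tau\ge1$, $\delta\le1/L$ and $B'\in[1,\infty]$,*
$$\mathbb P\big(\big||a|-\tau\big|\le\delta\tau,\ |\xi_1|\le B'\big)\le C\delta L\ \mathbb P\big(|a|>(1+1/L)\tau,\ |\xi_1|\le2B'\big)+T^{-20}.$$

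*Proof.* Let $\sigma^2$ be the variance of $W$. Outside an event of probability $T^{-20}$, we have $(1+|\xi_1|)^\nu\le C'L$ and $|W-\mathbb EW|\le C'\sigma\sqrt L$. Work in this region. Let $I=[(1-\delta)\tau,(1+\delta)\tau]$ and $w\in[3\tau/L,4\tau/L]$.

If $\tau\le4C'\sigma\sqrt L$, translating $W$ by $w$ changes its density by a bounded factor. Otherwise $a\in I$ forces $\tau\le C(1+|\xi_1|)$. By (A2), translating $\xi_1$ by $w$ then changes its density by a bounded factor, and it keeps $|\xi_1|\le2B'$.

In both cases the contribution of $I$ is at most $C\,\mathbb P(a\in I+w,\ |\xi_1|\le2B')$. Average over $w$, and treat $-I$ in the same way. ∎

We also use the following form of Chernoff's bounds. Let $Y,Y'$ each be a sum of independent indicators, with $\mathbb EY\le\kappa\,\mathbb EY'+1$. Then, with probability at least $1-2e^{-D}$,
$$Y\le4\kappa(Y'+D)+D+2.\tag{3}$$

### 3.2 Sensitivity of the filtered portfolio

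In this subsection we assume the conclusions of Lemma 3.

Suppose that $\tilde\mu_S(x)=\mu_0+o(1)$. By (A3), $x$ puts weight at least $c$ on the assets with $\mu_j>\mu_0$, and weight at least $c$ on the others. Moving weight proportionally from the second group to the first gives a direction $h_x$, with zero intercept, such that
$$\theta\pm h_x\in\Theta,\qquad \dot\mu_S(h_x)\ge c,\qquad \|Z_Rh_x\|\le C\sqrt T.\tag{4}$$
If $\lambda_S>0$, then (1) gives $G_S(h_{x_S})=0$, so $c\lambda_S\le C\sqrt{TF(S)}$. Therefore $\gamma_S\le C$ for every filter.

**Lemma 5.** *Perturb the problem defining $F(S)$ by adding a linear function $2P(\theta)$ to the objective and $\rho/T$ to $\tilde\mu_S$. Let $(\theta',\lambda')$ satisfy the perturbed optimality conditions. Suppose that one of $\theta_S,\theta'$, denoted $\bar\theta$, holds at most $T/L^2$ assets. Suppose also that $|P(h)|\le\beta\|h\|$ on $\Theta-\bar\theta$, and that $|\rho|\le\beta\le CT/\sqrt L$. Then*
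$$\|\theta'-\theta_S\|+|\lambda'-\lambda_S|/T\le C\beta/T.$$

*Proof.* Put $h=\theta'-\theta_S$, $\pi=|\lambda'-\lambda_S|/T$ and $u=\|Z_Rh\|/\sqrt T$. By Lemma 3(i), $\|h\|\le2u$. Let $G'$ be the perturbed version of (1). Both $G_S(h)$ and $G'(-h)$ are nonnegative, and their sum is
$$-Tu^2-P(h)+(\lambda'-\lambda_S)\dot\mu_S(h).$$
Complementary slackness bounds the last term by $\pi|\rho|$. Hence
$$Tu^2+G_S(h)+G'(-h)\le\beta(2u+\pi).\tag{5}$$

If $\pi>0$, the return constraint binds at one of the two solutions. Take the direction $h_x$ of (4) there. The functional belonging to that solution vanishes on $h_x$. Testing the other functional at the two displaced points bounds its absolute value on $h_x$ by $G_S(h)+G'(-h)$. On the other hand,
$$G'(h_x)-G_S(h_x)=\langle Z_Rh,Z_Rh_x\rangle+P(h_x)-(\lambda'-\lambda_S)\dot\mu_S(h_x).$$
Since $h_x$ is a difference of two bounded elements of $\Theta-\bar\theta$, we have $|P(h_x)|\le C\beta$. Thus
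$$cT\pi\le CTu+C\beta+\beta(2u+\pi).$$
As $\beta=o(T)$, this gives $\pi\le C(u+\beta/T)$. Substitution in (5) gives $u\le C\beta/T$. ∎

**Lemma 6.** *Let $S,S'$ be filters with $k=k(x_S)\le T/L^2$. Put $U=S\triangle S'$ and $M=\max\{1,\max_{t\in U}|e_t(\theta_S)|\}$. Then*
$$\|\theta_{S'}-\theta_S\|+|\gamma_{S'}-\gamma_S|\le C\sqrt{|U|(k+|U|)L}\ M/T.$$

*Proof.* The pair $(\theta_S,\lambda_S)$ solves the problem for $S'$ perturbed by
$$P(h)=\sum_{t\in U}\pm e_t(\theta_S)z_t\cdot h-\lambda_S(\dot\mu_S-\dot\mu_{S'})(h),\qquad \rho=T(\tilde\mu_S-\tilde\mu_{S'})(x_S).$$
The sign is positive for $t\in S'\setminus S$ and negative otherwise.

Since $\sum_Re_t(\theta_S)=0$, we have $|\rho|\le2\sum_U|e_t(\theta_S)|$. The quantity $(\dot\mu_S-\dot\mu_{S'})(h)$ is the difference between the averages of $z_t\cdot h$ over the two retained sets. By Lemma 3(i), for $h\in\Theta-\theta_S$ its absolute value is at most $C\sqrt{|U|(k+|U|)L}\,\|h\|/T$. We may therefore take
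$$\beta=C\sqrt{(k+|U|)L}\ \Big(|U|+\sum_{t\in U}e_t(\theta_S)^2\Big)^{1/2}.$$
This is $O(T/\sqrt L)$ by Lemma 3(iii), and Lemma 5 applies. Passing from $\lambda$ to $\gamma$ costs $O(|U|/T)$. ∎

If $U=\{t\}$, Lemmas 6 and 3(i) give
$$|e_t(\theta_{S'})-e_t(\theta_S)|\le CkLM/T\le CM/L.\tag{6}$$
Consequently, whenever $|S|\le K+3$ and $k(x_S)\le T/L^2$,
$$|e_t(\theta_S)|\le CA_t(S)\ \text{ for all }t,\qquad \tau(S)\ge2.\tag{7}$$

### 3.3 The number of assets held

Put $k_0=dL^3$.

**Proposition 7.** *Typically, every filter $S$ satisfies $k(x_S)\le T/L^2$ and*
$$k(x_S)\le C_0\big(1+|S\triangle Q(J)|\big)k_0\qquad\text{for all }|J|\le2.$$
*In particular, the optimal portfolio $x_{S^*}$ holds $O(\sqrt T\log^3T)$ assets.*

*Proof.* The claim is immediate for $n\le\sqrt T$, so assume $n>\sqrt T$. Then $K\le T^{3/4}$.

Use the grid of multiples of $T^{-3}$ in $[-T^2,T^2]$. Call a parameter vector *$\ell$-coded* if its entries lie on the grid and at most $\ell$ of its idiosyncratic coordinates are nonzero. A filter has a *description of size $\ell$* if it differs in at most $\ell$ scenarios from a set $\{t:|e_t(\theta^\circ)|>\tau^\circ\}$, with $\theta^\circ$ $\ell$-coded and $\tau^\circ$ on the grid. Let $\ell_0=\lceil\sqrt TL\rceil$ and $\ell_0\le\ell\le T$.

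*Step 1: approximation.* In $\theta_S-(0,\gamma_S)$, erase the idiosyncratic coordinates outside the $\ell$ largest holdings, and round to the grid. This gives an $\ell$-coded vector $\theta'$ with $\|\theta'\|\le C$.

Sort the holdings in decreasing order and split them into blocks of length $\ell$. The Euclidean norm of a block is at most $\ell^{-1/2}$ times the total weight of the preceding block. So the norms of the erased blocks sum to at most $\ell^{-1/2}$. Lemma 3(ii) now gives, for every $U$,
$$\sum_{t\in U}\big(e_t(\theta_S)-\gamma_S-e_t(\theta')\big)^2\le C(|U|+\ell)L/\ell.\tag{8}$$

*Step 2: a description of size $\ell$ implies $k(x_S)\le C\ell L$.* Let $y_t=e_t(\theta_S)-\gamma_S$ and $y'_t=e_t(\theta')$ on $R$, and let both vanish on $S$. By Lemma 3(iii) and (8), both vectors have norm of order $\sqrt T$.

Write $\omega_j=(\omega_{jt})_t$. Condition (1) gives a vector $\chi$, of bounded dimension and norm at most $T^2$, such that
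$$\zeta_j:=\sigma_j\langle\omega_j,y\rangle+\chi\cdot(b_j,\mu_j,1)\ge0,$$
with equality for every asset held. Define $\zeta_j'$ in the same way from $y'$ and the rounded vector $\chi'$.

Put $w=\sqrt{T/L}$ and $V=\{j:\sigma_j|\langle\omega_j,y-y'\rangle|>w\}$. By Lemma 3(ii) and (8),
$$|V|\,T/L\le C(T+|V|)L\cdot TL/\ell .$$
Hence $|V|\le CTL^3/\ell\le C\ell L$. Outside $V$, every asset has $\zeta'_j\ge-2w$, and every asset held has $|\zeta'_j|\le2w$.

There are at most $e^{C\ell L}$ choices for the description, $\theta'$ and $\chi'$. Fix one. Condition on the shocks, the factors and the at most $2\ell$ vectors $\omega_j$ that this choice uses. Then $S$ and $y'$ are determined. If $\|y'\|\ge c\sqrt T$, the remaining $\zeta'_j$ are independent normal variables with standard deviation at least $c\sqrt T$.

Within $C\sqrt L$ standard deviations of the mean, a translation by $5w$ changes their densities by a bounded factor. Therefore
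$$\mathbb P(|\zeta'_j|\le2w)\le C\,\mathbb P(\zeta'_j<-2w)+1/n.$$
Apply (3) with $D=C'\ell L$, and take a union bound over all choices and all $\ell$. We obtain
$$k(x_S)\le2\ell+C|V|+C\ell L\le C\ell L.$$

Taking $\theta^\circ=0$ and $\tau^\circ=T$, every filter has a description of size $\ell_0+K+4$. Hence $k(x_S)\le CT^{3/4}L$, which proves the first claim.

*Step 3: $Q=Q(J)$ has a description of size $C\ell_0L$.* Write $e_u=e_u(\theta_Q)$. For $s\in Q\setminus J$ and $t\notin Q$, let $\gamma'=\gamma_{Q-s+t}$. Optimality and (2) give
$$0\le F(Q-s+t)-F(Q)\le e_s^2-e_t^2-2\gamma'(e_s-e_t).$$
Thus $|e_s-\gamma'|\ge|e_t-\gamma'|$. By Lemma 6 and Step 2,
$$|\gamma'-\gamma_Q|\le T^{-1/2}\max\{1,|e_s|,|e_t|\}.$$
Put $\tau_1=\max_{t\notin Q}|e_t-\gamma_Q|$, which is at least 2. It follows that $|e_s-\gamma_Q|\ge(1-CT^{-1/2})\tau_1$ for all $s\in Q\setminus J$.

Take $\theta'$ from Step 1 with $\ell=\ell_0$, and round $\tau_1$ to $\tau^\circ$. By (8) with $|U|=\ell_0$, the approximation error exceeds $CT^{-1/4}$ in fewer than $\ell_0$ scenarios. Put $\delta=C'T^{-1/4}$. Apart from at most $\ell_0+2$ scenarios, the set $Q$ agrees with $\{t:|e_t(\theta')|>\tau^\circ\}$ outside the window
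$$\big||e_t(\theta')|-\tau^\circ\big|\le\delta\tau^\circ .$$
In particular, at most $K+\ell_0+2$ scenarios lie above the window.

For fixed $(\theta',\tau^\circ)$ the scenarios are independent. Apply Lemma 4 with $B'=\infty$, then (3) with $D=C\ell_0L$, and take a union bound over these pairs. The window contains at most
$$C\delta L(K+\ell_0L)+C\ell_0L\le C\ell_0L$$
scenarios, because $K\le T^{3/4}$. This proves the claim of Step 3.

Every filter $S$ therefore has a description of size $C\ell_0L+|S\triangle Q|$, and Step 2 completes the proof. ∎

We call a filter *sparse* if $k(x_S)\le C_0k_0$. Typically $S^*$ is sparse.

### 3.4 Comparing two scenarios

Let $\mathcal E$ be the event on which the conclusions of Lemma 3 and Proposition 7 hold. Fix a filter $S$, and put $k=k(x_S)$ and $\varepsilon=\sqrt{kL}/T$. For $h$ such that $\theta_S+h$ is feasible in the problem defining $F(S)$, let
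$$q(h)=\sum_{t\in R}e_t(\theta_S+h)^2-F(S),\qquad \varphi(a,z)=\min_h\big\{q(h)+(a+z\cdot h)^2\big\}.$$
On $\mathcal E$ we have $q(h)\ge\|Z_Rh\|^2\ge T\|h\|^2/4$. The function $\varphi$ approximates the cost of restoring a scenario.

**Lemma 8.** *On $\mathcal E$, for every $s\in S$,*
$$\big|F(S-s)-F(S)+\gamma_S^2-\varphi(a_s(S),z_s)\big|\le C\varepsilon A_s(S)^2.$$

*Proof.* Write $N=|R|$, $\gamma=\gamma_S$, $A=A_s(S)$ and $\varphi=\varphi(a_s(S),z_s)$. Let $(\theta_1,\gamma_1)$ belong to $S-s$. Let $\theta_2=\theta_S+h$ attain $\varphi$, with multiplier $N\gamma_2$. Denote their portfolios by $x^1,x^2$, and put $u_i=e_s(\theta_i)$.

We have $|u_2-\gamma|\le A$, and $|u_1|\le CA$ by (6). Lemma 6 gives $|\gamma_1-\gamma|\le C\varepsilon A$. Lemma 5, with $P(h)=(u_2-\gamma)z_s\cdot h$, gives $|\gamma_2-\gamma|\le C\varepsilon A$.

Feasibility and the optimality of the two intercepts imply
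$$(N+1)\big(\tilde\mu_{S-s}(x^2)-\mu_0\big)\ge u_2+\frac{u_2-\gamma}N,\qquad N\big(\tilde\mu_S(x^1)-\mu_0\big)\ge-u_1.$$
Insert each solution in the Lagrangian of the other problem, as in (2). This gives
$$F(S-s)\le F(S)+\varphi-\gamma^2+2(\gamma-\gamma_1)u_2+CA/T,$$
$$F(S)+\varphi\le F(S-s)+\gamma^2+2(\gamma_2-\gamma)u_1.$$
The lemma follows. ∎

**Lemma 9.** *Fix $s\ne t$, and let $S\supseteq\{s,t\}$ be a filter determined by the other scenarios. For $u\ge1$, the following holds with probability at least $1-Ce^{-u^2}$. If $\mathcal E$ occurs and $F(S-s)\le F(S-t)$, then*
$$(1-Cu\varepsilon)A_s(S)\le A_t(S).$$

*Proof.* Condition on the other scenarios. We may assume that $k\le T/L^2$ and $q(h)\ge T\|h\|^2/4$, since otherwise $\mathcal E$ fails. Let $\mathcal Z$ be the closed convex set of vectors $z$ with $|z\cdot h|\le C\sqrt{kL}\|h\|$ for all $h\in\Theta-\theta_S$. On $\mathcal E$ it contains $\pm z_s$ and $\pm z_t$.

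For $z\in\mathcal Z$, the minimizer in $\varphi(a,z)$ satisfies
$$T\|h\|^2/4\le q(h)\le a^2-(a+z\cdot h)^2\le2|a|\,|z\cdot h|.$$
Thus $\|h\|\le C\varepsilon|a|$, and $|z'\cdot h|\le|a|/2$ for all $z'\in\mathcal Z$. Using this $h$ as a competitor at $z'$ shows that $\varphi(a,\cdot)$ is $C\varepsilon a^2$-Lipschitz on $\mathcal Z$. It also follows that $\varphi(a,z)\ge a^2/4$. Since $\varphi(\cdot,z)$ is convex and vanishes at zero,
$$\varphi(a,z)-\varphi(a',z)\ge a(a-a')/4\qquad(0\le a'\le a,\ z\in\mathcal Z).\tag{9}$$
Note also that $\varphi(-a,-z)=\varphi(a,z)$.

Condition further on $\xi_s,\xi_t$ and on the components of $g_s,g_t$ along $\Gamma^\top x_S$. This fixes $a_s=a_s(S)$ and $a_t=a_t(S)$. Except with probability $Ce^{-u^2}$, the two components are at most $Cu$ in absolute value. Then each of $\operatorname{sgn}(a_s)z_s$ and $\operatorname{sgn}(a_t)z_t$ is a vector of norm at most $Cu$ plus a standard normal vector. The two normal vectors are independent and lie in the same subspace.

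Extend $\varphi(|a_s|,\cdot)$ from $\mathcal Z$ to the whole space by composing with the projection on $\mathcal Z$. Gaussian concentration for this Lipschitz function shows that, outside an event of probability $Ce^{-u^2}$, on $\mathcal E$,
$$\varphi(a_s,z_s)\ge\varphi\big(|a_s|,\operatorname{sgn}(a_t)z_t\big)-Cu\varepsilon a_s^2.$$

There is nothing to prove unless $A_s(S)>A_t(S)$, and then $A_s(S)=|a_s|$. By (9), the right side is at least
$$\varphi(a_t,z_t)+|a_s|(|a_s|-|a_t|)/4-Cu\varepsilon a_s^2 .$$
By Lemma 8 and the hypothesis, the left side is at most $\varphi(a_t,z_t)+C\varepsilon a_s^2$. Hence $|a_s|-|a_t|\le Cu\varepsilon|a_s|$. ∎

Define the *radius* of $S$ as $\max_{|J|\le2}|S\triangle Q(J)|$. With a large constant $C_1$, put
$$\eta=C_1\sqrt{k_0}\,L/T,\qquad\text{so that}\qquad K\eta=O(L^{-3/2}).$$

**Proposition 10.** *Typically, the following hold for all $1\le m\le4K$ and all sets $S,S'$ of size at most $K+3$ and radius at most $m$.*

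*(a) If $S'$ is sparse, then for every $s$,*
$$|A_s(S)-A_s(S')|\le m\eta\max_{u\in(S\triangle S')+s}A_u(S').$$

*(b) If $s,t\in S$ and $F(S-s)\le F(S-t)$, then $A_s(S)\le(1+m\eta)A_t(S)$.*

*Proof.* (a) Let $M$ be the maximum on the right. By Lemma 6 and (7), the solutions and the values of $\gamma$ for $S+s$ and $S'+s$ are within
$$D=C\sqrt{m(k_0+m)L}\,M/T$$
of those for $S'$. Put $h=\theta_{S+s}-\theta_{S'+s}$. Two applications of Lemma 3(i) at $\theta_{S'}$ give $|z_s\cdot h|\le C\sqrt{k_0L}\,D$.

Both $S+s$ and $S'+s$ contain $s$ and differ from $Q(\{s\})$ in at most $m+1$ places. So $h$ belongs to a family of at most $T^{Cm}$ vectors that is independent of scenario $s$. A Gaussian union bound gives $|z_s\cdot h|\le C\sqrt{mL}\,D$. Take the smaller of the two bounds, and use $\min\{k_0,m\}(k_0+m)\le2k_0m$.

(b) Apply Lemma 9, with $u=C\sqrt{mL}$, to the at most $T^{Cm}$ filters that contain $s,t$ and are within distance $m$ of $Q(\{s,t\})$. By Proposition 7 their portfolios hold at most $Cmk_0$ assets. Thus $u\varepsilon\le Cm\sqrt{k_0}L/T$. A union bound over $m,s,t$ completes the proof. ∎

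### 3.5 Proof of Theorem 1

Let $\mathcal G$ be the event on which $\mathcal E$ and the conclusions of Proposition 10 hold. Let $S^\circ$ be a sparse set of size $K$, with scores $A^\circ_s$ and cut $\tau^\circ$. Put
$$m_0=\max_{|J|\le2}|S^\circ\setminus Q(J)|.$$
Taking $J$ disjoint from $S^\circ$ shows that $m_0\ge2$. The radius of $S^\circ$ is $2m_0$.

A set $S$ with $|S|\le K$ is *blocking* if some $t\in S\setminus S^\circ$ satisfies $F(S)\le F(S-t+s)$ for all $s\in S^\circ\setminus S$. The following sets are blocking:

- the first set built by the heuristic that is not contained in $S^\circ$;
- any swap-stable set other than $S^\circ$;
- a set $Q(J)$ attaining $m_0$, if $m_0\ge3$ (choose $t\in Q(J)\setminus(S^\circ\cup J)$).

**Lemma 11.** *On $\mathcal G$ the following hold.*

*(a) If $S$ is blocking, there is $m\in[m_0,K]$ such that at least $m/2$ elements $s\in S^\circ$ satisfy $A^\circ_s\le(1+Cm\eta)\tau^\circ$. If $|S^\circ\setminus S|\ge2$, then $m/2$ can be replaced by $m$.*

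*(b) If $S^\circ=S^*$, then $A_s^\circ\ge(1-Cm_0\eta)\tau^\circ$ for all $s\in S^*$.*

*Proof.* (a) Let $j=|S^\circ\setminus S|$, which is at least 1, and let $m=\max\{j,m_0\}$. Choose $s\in S^\circ\setminus S$ with the largest score, and put $M=\max\{A^\circ_s,\tau^\circ\}$. The set $S+s$ has radius at most $4m$, and $A^\circ_u\le M$ for all $u\in S\triangle S^\circ$. Proposition 10 gives
$$A_s^\circ-4m\eta M\le A_s(S+s)\le(1+4m\eta)A_t(S+s)\le(1+4m\eta)(\tau^\circ+4m\eta M).$$
So all $j$ elements of $S^\circ\setminus S$ have score at most $(1+Cm\eta)\tau^\circ$.

This proves the claim if $j\ge m_0$, and also if $j=1$ and $m_0=2$. In the remaining case $m_0\ge3$, and we apply the same argument to a set $Q(J)$ attaining $m_0$.

(b) Let $t\notin S^*$ attain the cut, and put $S=S^*+t$. Then $F(S-t)\le F(S-s)$ and $A_t(S)=\tau^\circ$. Apply both parts of Proposition 10 with $m=2m_0+1$. ∎

A failure thus requires several deleted scenarios close to the cut. We now show that this is rare. Put
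$$N(\delta)=\#\{s\in S^*:|A_s(S^*)-\tau(S^*)|\le\delta\,\tau(S^*)\},\qquad \mathcal G'=\mathcal G\cap\{\max_t|\xi_t|\le B\}.$$

**Lemma 12.** *For $\delta\le1/L$ and $i\in\{1,2\}$,*
$$\mathbb E\Big[\binom{N(\delta)}i\mathbf 1_{\mathcal G'}\Big]\le C(KL\delta)^i+T^{-5}.$$

*Proof.* We first show that on $\mathcal G$, with $Q=Q(J)$,
$$s\in J\setminus S^*\quad\Longrightarrow\quad A_s(Q)\le(1+1/L)\,\tau(Q).\tag{10}$$
Let $u\in S^*\setminus Q$ maximize $A_u(S^*)$, and call this value $M$. Lemma 11(b) gives $\tau(S^*)\le(1+CK\eta)M$. Proposition 10(a) then gives
$$A_s(Q)\le(1+CK\eta)M,\qquad \tau(Q)\ge A_u(Q)\ge(1-CK\eta)M.$$
Since $K\eta=o(1/L)$, (10) follows.

Now let $|J|=i$. Let $\mathcal H_J$ be the event that $\tau(Q)\ge2$, $|\alpha_Q-\gamma_Q|\le C$ and $\max_{t\notin J}|\xi_t|\le B$. It contains $\mathcal G'$ and depends only on the scenarios outside $J$. Given those scenarios, the pairs $(a_s(Q),\xi_s)$, $s\in J$, are independent and identically distributed. On $\mathcal H_J$ they have the form required by Lemma 4. Let $p_J$ be the conditional probability that
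$$|a_s(Q)|>(1+1/L)\tau(Q),\qquad|\xi_s|\le2B.\tag{11}$$

Because $J\subseteq S^*$ implies $Q=S^*$, the expectation in the lemma is at most
$$\sum_J\mathbb E\big[\mathbf 1_{\mathcal H_J}(C\delta Lp_J+T^{-20})^i\big].$$
The sum $\sum_J\mathbb E[\mathbf 1_{\mathcal H_J}p_J^i]$ is the expected number of sets $J$ for which $\mathcal H_J$ holds and every $s\in J$ satisfies (11). If such a set exists, then $\max_t|\xi_t|\le2B$. On $\mathcal G$, every such set lies in $S^*$, by (10). The sum is therefore at most $K^i+O(T^{-8})$, and the lemma follows. ∎

*Proof of Theorem 1.* Work on $\mathcal G'$ and take $S^\circ=S^*$. A blocking set with $|S^*\setminus S|=1$ has size $K$ and satisfies $F(S)\le F(S^*)$, so it is optimal. Hence a suboptimal output of the heuristic, or a suboptimal swap-stable set, yields a blocking set with $|S^*\setminus S|\ge2$.

By Lemma 11, we then have $N(Cm\eta)\ge m$ for some $2\le m\le K$. After doubling $C$, we may take $m$ to be a power of two. By Markov's inequality and Lemma 12, the probability of this event is at most
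$$\sum_{m=2,4,8,\ldots\le K}\Big(\frac{C(KLm\eta)^2}{m^2}+T^{-5}\Big)\le CK^2L^3\eta^2\le C\,\frac{dK^2L^8}{T^2}.$$
Finally, $\mathcal G'$ fails with probability at most $T\,\mathbb P(|\xi_1|>B)+O(T^{-10})$. ∎

## 4 A market in which the heuristic fails

We prove Theorem 2 by placing three nearly tied scenarios at the cut. Their interactions will make the heuristic delete the wrong one first.

Let $n_0=\min\{n,\lfloor\sqrt T/L\rfloor\}$. Take standard normal shocks, one factor, $\mu=0$ and $\mu_0=-1$, with
$$r_{jt}=\xi_t+f_t+\omega_{jt}\quad(j\le n_0),\qquad r_{jt}=\xi_t+2f_t+\omega_{jt}\quad(j>n_0).$$

With probability $1-O(T^{-10})$, all filtered means and covariances are within $o(1)$ of their population values. The return constraint is then slack. The best portfolio of the first $n_0$ assets has filtered variance at most $5/2+o(1)$, while its filtered covariance with any other asset is $3+o(1)$. So only the first $n_0$ assets are ever held, and every filter is sparse. We include these facts in $\mathcal G$.

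On these assets write $x=\mathbf 1/n_0+v$, with $v\perp\mathbf 1$. The residuals take the form $y_t+\tilde z_t\cdot(v,\alpha)$, where $\tilde z_t=(\tilde g_t,1)$. Here $y_t$ is centered normal with variance $2+1/n_0$, and $\tilde g_t$ is an independent standard normal vector in $\mathbf 1^\perp$.

With a small constant $c_1$, put
$$\epsilon=\frac{c_1}{KL^2},\qquad\kappa=\frac{\sqrt{n_0}}{2T}.$$
The bound on $K$ gives $\kappa\le\eta=o(\epsilon)$.

**Step 1: the other $T-3$ scenarios.** Set aside a triple $I$, labelled $\{1,2,3\}$. Let $S_0$ be the optimal set of $K-2$ deletions among the remaining scenarios, and let $\tau_0$ be its cut. Let $(v,\alpha)$ be its fitted parameters, and let $\mathbf M=\sum\tilde z_t\tilde z_t^\top$, summed over its retained scenarios. We claim that the following hold together with probability at least $1/2$.

1. All $n_0$ weights are at least $1/(2n_0)$. Also $\|\mathbf M/T-\mathrm{Id}\|=o(1)$ and $\sqrt{n_0+L}\,\|(v,\alpha)\|=o(L^{-1/2})$.
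2. For each $1\le m\le K$, fewer than $m/2$ elements of $S_0$ have score at most $(1+10m\epsilon)\tau_0$.
3. $2\le\tau_0\le\bar\tau+o(L^{-1/2})$, where $\mathbb P(|y_t|>\bar\tau)=(K-1)/(10T)$.

For property 1, first allow short sales. Gaussian norm bounds give, with probability $1-o(1)$ and uniformly over filters, the claim on $\mathbf M$ and
$$\|(v,\alpha)\|\le C\Big(\sqrt{(n_0+L)/T}+L\sqrt{(n_0+K)K}/T\Big).$$
This implies the stated bound on $(v,\alpha)$.

With short sales, the optimal filter is almost surely unique, and it is unchanged when all $\tilde g_t$ are rotated together. Its vector $v$ is therefore uniformly oriented in $\mathbf 1^\perp$. With probability $1-o(1)$,
$$\|v\|_\infty\le C\|v\|\sqrt{L/n_0}=o(1/n_0).$$
This optimum is thus long-only, and it is also the optimum of (P).

For property 2, use Lemma 12 with $i=1$ and a union bound over powers of two. With probability at least $1-Cc_1-o(1)$, we have $N(10m\epsilon)<m/2$ for every $m\le K$. Lemma 11 then forces $m_0=2$. By Lemma 11(b), all scores in $S_0$ are at least $(1-C\eta)\tau_0$, and property 2 follows.

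For property 3, note that property 1 and (6) make every score equal to $\max\{1,|y_t|\}+o(L^{-1/2})$, with probability $1-o(1)$. At least $K-1$ scenarios have score at least $(1-C\eta)\tau_0$. By Markov's inequality, with probability at least $0.9$ fewer than $K-1$ scenarios have $|y_t|>\bar\tau$. Together with (7), this gives property 3.

**Step 2: the triple.** Condition on an outcome with properties 1–3. For $i,j\in I$, define
$$a_i=y_i+\tilde z_i\cdot(v,\alpha),\qquad W_{ij}=\tilde z_i^\top\mathbf M^{-1}\tilde z_j,$$
$$u_i=\frac{a_i}{\sqrt{1+W_{ii}}},\qquad \rho_{ij}=\frac{W_{ij}}{\sqrt{(1+W_{ii})(1+W_{jj})}}.$$

For $i\ne j$ we have $TW_{ij}=\tilde z_i\cdot\tilde z_j+o_{\mathbb P}(\sqrt{n_0})$. The event
$$\tilde z_2\cdot\tilde z_3\ge\sqrt{n_0},\qquad \tilde z_1\cdot\tilde z_2\le-\sqrt{n_0},\qquad \tilde z_1\cdot\tilde z_3\le-\sqrt{n_0}$$
has positive probability for every $n_0\ge2$. By the central limit theorem, this probability is bounded away from zero. Also, the $W_{ii}$ are identically distributed with variance $O(n_0/T^2)$. Hence, with probability at least $c$,
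$$\kappa\le\rho_{23}\le\tfrac1{10},\qquad\rho_{12},\rho_{13}\le0,\qquad|W_{ii}-W_{jj}|\le C\kappa,\qquad\|\tilde z_i\|\le C\sqrt{n_0}.$$

Condition on such vectors $\tilde z_i$. The $a_i$ are independent normal variables with means $o(L^{-1/2})$. By property 3, their densities are at least $cK/T$ on $[\tau_0,(1+1/L)\tau_0]$. So the event
$$a_1\in[(1+2\epsilon)\tau_0,(1+3\epsilon)\tau_0],\qquad u_2,u_3\in\big(u_1,(1+\kappa/10)u_1\big]$$
has conditional probability at least $c(K/T)^3\epsilon\kappa^2$. On it, all three $a_i$ lie in $[(1+\epsilon)\tau_0,(1+4\epsilon)\tau_0]$.

Let $E_I$ be the intersection of the events in Steps 1 and 2. Then
$$\mathbb P(E_I)\ge c(K/T)^3\epsilon\kappa^2.$$

**Step 3: the path of the heuristic.** Apply Section 3 to all $T$ scenarios, with budget $K-2$ and $S^\circ=S_0$. Work on $E_I\cap\mathcal G$.

Suppose that a blocking set exists, and take $m\ge m_0$ from Lemma 11(a). Proposition 10(a) compares the scores for $S_0$ with those for $S_0\cup I$. The latter are the scores of Step 1 together with $a_1,a_2,a_3$. It follows that $\tau(S_0)\le(1+4\epsilon+Cm\eta)\tau_0$, and that at least $m/2$ elements of $S_0$ have a Step 1 score of at most
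$$(1+4\epsilon+C'm\eta)\tau_0\le(1+10m\epsilon)\tau_0.$$
This contradicts property 2.

Thus no blocking set exists. In particular $m_0=2$, and the heuristic reaches $S_0$ after $K-2$ steps. The sets involved in the next two steps have bounded radius. By Proposition 10(a), the scores in $I$ exceed the other retained scores by a factor of at least $1+\epsilon/2$. Since $\eta=o(\epsilon)$, Proposition 10(b) shows that both deletions are taken from $I$.

**Step 4: the wrong deletion.** Start from $S_0\cup I$. Restoring one or two scenarios of $I$ moves the weights by $O(\sqrt{n_0L}/T)=o(1/n_0)$, so they remain positive. The least squares updating formula therefore applies. Restoring $i$ costs $u_i^2$, and restoring both $i$ and $j$ costs
$$\frac{u_i^2+u_j^2-2\rho_{ij}u_iu_j}{1-\rho_{ij}^2}=\frac{(u_i-u_j)^2}{1-\rho_{ij}^2}+\frac{2u_iu_j}{1+\rho_{ij}}.$$

The pairs $\{1,2\}$ and $\{1,3\}$ cost at least $2u_1^2$. The pair $\{2,3\}$ costs at most
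$$u_1^2\Big(\frac{\kappa^2}{50}+\frac{2(1+\kappa/10)^2}{1+\kappa}\Big)<2u_1^2.$$
So the heuristic deletes scenario 1 first, and it ends with value $F(S_0\cup I)+\min\{u_2^2,u_3^2\}$. The set $S_0\cup\{2,3\}$ has the smaller value $F(S_0\cup I)+u_1^2$.

On $E_I\cap\mathcal G$, the triple $I$ consists of the three retained scenarios with the largest scores after $K-2$ steps. These events are therefore disjoint for different triples. The failure probability is at least
$$\binom T3\Big(c(K/T)^3\epsilon\kappa^2-O(T^{-10})\Big)\ge c\,\frac{n_0K^2}{T^2L^2}\ge c\,\frac{dK^2}{T^2L^3}.$$
This proves Theorem 2. ∎

## 5 Conclusions

Assume (A1)–(A3), and suppose that the shock has a moment of order above two. Then at most $KT$ convex quadratic programs solve the scenario filtering problem exactly, with probability tending to one, for $K=o(T^{3/4}/\log^4T)$. Every swap-stable set is optimal as well. Once $n$ exceeds $\sqrt T$, a polynomial increase in the number of assets affects the failure bound only through its constant. This agrees qualitatively with the experiments of [20], although our constants give no numerical guarantee at $T=52$.

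Theorem 2 shows that the failure bound cannot be improved by a power of $T$. For $n\ge\sqrt T$ and $K=\lfloor T^{3/4}/\log^5T\rfloor$, the failure probability can already be as large as $c/\log^{13}T$. We have not proved that it tends to one for larger $K$.

The results concern the optimization problem and make no claim about out-of-sample performance. They do not cover serial dependence, fat-tailed idiosyncratic returns, or targets that violate (A3).
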